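# Instance-Optimal Algorithms for Approximate Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem studied here is to split $n$ points into $k$ clusters so as to minimize the largest cluster size, measured either between pairs of points or from a center. Feder and Greene approximate both measures within a factor of 2 in time $O(n\log k)$, for $L_q$ metrics of fixed dimension, and prove this time optimal in the worst case for algebraic decision trees.

We obtain the same factor deterministically in time $2^{O(\delta)}n(1+H)$, in every metric space of doubling dimension $\delta$. Here $H$ is at most the entropy of the cluster cardinalities in an optimal clustering. It never exceeds $\log k$, and it can stay bounded while $k$ is almost linear in $n$. The algorithm only compares distances, and uses neither hashing nor the floor function. For fixed $\delta$ and $k\le n/\log n$, the bound is optimal for every individual point set: a binary decision tree algorithm with any fixed approximation factor needs expected time $\Omega(n(1+H))$ on a random ordering of that set.

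## 1. Introduction

Let $\mathbf S$ be a set of $n$ distinct points in a metric space, and let $1\le k<n$. A *$k$-clustering* divides $\mathbf S$ into at most $k$ clusters. Its *pairwise size* is the largest diameter of a cluster. Its *central size* is twice the least radius for which each cluster fits in a ball. Throughout, $D$ denotes the optimal pairwise size; the optimal central size lies between $D$ and $2D$. Suppose we find at most $k$ points of $\mathbf S$ such that every point is within distance $D$ of one of them. Then we have approximated both sizes within a factor of 2, and likewise the *restricted centers problem*, in which the balls must be centered in $\mathbf S$.

We write $|pq|$ for the distance between $p$ and $q$, and $B(p,r)$ for the set of points of $\mathbf S$ within distance $r$ of $p$. A distance can be evaluated in unit time, and logarithms are to base 2. For an integer $\delta\ge1$, we say that $\mathbf S$ has *dimension at most $\delta$* if it has the following *packing property*:

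> For all $\rho>0$ and $t\ge1$, a ball $B(p,t\rho)$ contains at most $(4t)^\delta$ points that are pairwise more than $\rho$ apart.

By a volume argument, this holds with $\delta=d$ in every $d$-dimensional normed space. It also holds in a metric of doubling dimension at most $\delta$, where each ball is covered by $2^\delta$ balls of half the radius.

The factor 2 was first achieved by González [Go85], in time $O(kn)$, and by Hochbaum and Shmoys [HS86]. Feder and Greene [FG88] reduced the time to $O(n\log k)$ for $L_q$ metrics in $d$ dimensions, with a constant of the form $d^{O(d)}$, and proved a matching worst-case bound for algebraic decision trees. To our knowledge this has remained the best bound in that model. With randomization, hashing and the floor function, expected linear time is possible in Euclidean spaces of fixed dimension; see Har-Peled [Ha04] and Har-Peled and Raichel [HR15].

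For doubling metrics, Har-Peled and Mendel [HM06] gave a randomized algorithm with expected time $2^{O(\delta)}n\log n$. Chubet, Sheehy and Sheth [CSS24] compute a $(1+1/n)$-approximate greedy permutation deterministically in the same time, which gives a factor of $2+2/n$.

We replace the logarithm in these bounds by the *entropy* of the instance,
$$H=\frac1n\sum_{p\in\mathbf S}\log\frac{n}{|B(p,D)|}.$$
Our main result is a deterministic factor 2 algorithm that runs in time $2^{O(\delta)}n(1+H)$ on every set of dimension at most $\delta$. It strengthens the theorem of Feder and Greene in three ways.

* We always have $H\le\log k$, and $H$ can be much smaller. It is bounded if an optimal clustering puts all but $O(n/\log n)$ points in a constant number of clusters. It is also bounded if the $i$th largest optimal cluster has $O(n/i^s)$ points, for a fixed $s>1$. In fixed dimension these instances take linear time.
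* Coordinates are not needed, and for $L_q$ metrics the constant falls from $d^{O(d)}$ to $2^{O(d)}$.
* For fixed dimension and $k\le n/\log n$, the time is optimal on each point set, among binary decision tree algorithms that receive the points in random order.

We do not improve the factor 2, or the hardness bounds of [FG88]. Nor do we beat the expected linear time of [HR15] in the stronger Euclidean model in which it holds.

Entropy bounds go back to the sorting of multisets by Munro and Spira [MS76]. The notion of instance optimality used here is that of Afshani, Barbay and Chan [ABC17]. From [FG88] we take the division into a crude phase and an exact phase, the exact phase itself, and the use of partially sorted lists. Our crude phase maintains nearest centers through a graph of neighboring centers, as in Clarkson's algorithm (see [HM06], [CSS24]). The new ingredient is the rule for choosing centers. Farthest points may approach a dense set slowly, so that the set is scanned at every scale. We place centers at robust medians instead, and a point is then examined only a bounded number of times before its neighborhood loses a fixed fraction of its points.

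Section 2 records some properties of $H$, and section 3 uses them for lower bounds. The algorithm appears in section 4. Its data structures are supplied in section 5 and its median procedure in section 6. Section 7 treats other approximation factors.

## 2. The Entropy of an Instance

The following counting argument will be used twice.

**Lemma 1** *Let $w$ be a positive function on $\mathbf S$, and suppose that $\sum_{p\in B(x,r)}1/w(p)\le P$ for every $x\in\mathbf S$. Then $\sum_p\log\big(|B(p,r)|/w(p)\big)\le n\log P$.*

PROOF. Summing the hypothesis over $x$ gives $\sum_p|B(p,r)|/w(p)\le nP$. Now use the concavity of the logarithm. □

**Lemma 2** *(a) If $\mathbf S$ is partitioned into sets of diameter at most $D$, with cardinalities $n_i$, then $nH\le\sum_i n_i\log(n/n_i)$. In particular $H\le\log k$.*

*(b) If $\mathbf S$ has dimension at most $\delta$ and $t\ge1$, then*
$$\sum_p\log\frac n{|B(p,tD)|}\ge nH-\delta n\log(8t).$$

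PROOF. For (a), note that $B(p,D)$ contains the part to which $p$ belongs.

For (b), take a maximal subset of $B(x,tD)$ whose points are more than $D/2$ apart. By the packing property, this splits the ball into at most $(8t)^\delta$ sets of diameter at most $D$. Over each of these sets the sum of $1/|B(p,D)|$ is at most 1. Apply Lemma 1 with $w(p)=|B(p,D)|$ and $r=tD$. □

## 3. Lower Bounds on the Running Time

We first consider decision trees whose tests are arbitrary yes/no questions about the input. The input is an ordering of $\mathbf S$, and each leaf holds a partition of the positions $1,\dots,n$ into at most $k$ blocks. A randomized algorithm is a distribution over such trees. The algorithm may be designed for the particular set $\mathbf S$.

**Theorem 1** *Let $\mathbf S$ have dimension at most $\delta$, let $\alpha\ge1$, and put*
$$L=nH-k\log n-n\big(\delta\log(16\alpha)+2\big).$$
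*Suppose that on each ordering of $\mathbf S$ a randomized binary decision tree finds, with probability at least $1/2$, a $k$-clustering of pairwise size at most $\alpha D$. Then on a uniformly random ordering it makes more than $L-2$ tests with probability at least $1/4$.*

PROOF. Fix a partition of the positions, and call an ordering *valid* if it gives every block diameter at most $\alpha D$. To count valid orderings, fill the positions at random as follows. In each block, the first position receives a uniform point $x\in\mathbf S$, and every other position receives an independent uniform point of $B(x,\alpha D)$.

If $|px|\le\alpha D$ then $B(x,\alpha D)\subseteq B(p,2\alpha D)$. So each valid ordering arises with probability at least $1/M$, where
$$M=n^k\prod_p|B(p,2\alpha D)|.$$
Hence at most $M$ orderings are valid. By Lemma 2(b) and $n!\ge(n/e)^n$, we have $M/n!\le2^{-L}$.

A binary tree has at most $2^{L-2}$ leaves of depth at most $L-2$. Together they are correct on at most a quarter of all orderings. Averaging over the trees proves the theorem. □

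Fix $\delta$ and $\alpha$, and let $k\le n/\log n$. Then $L=nH-O(n)$. Since writing the answer takes time $n$, the expected running time is $\Omega(n(1+H))$. The same holds for the central size, because an $\alpha$-approximation for it has pairwise size at most $2\alpha D$.

Hashing escapes this argument, since it branches many ways at once. When the points are accessible only through their distances, however, no such operation removes the logarithm from the worst case. The proof uses tree metrics, which are standard hard examples for searching in doubling spaces.

**Theorem 2** *Let $k=2^h$ with $h\ge1$, and let $\alpha\ge1$. Suppose that an algorithm sees its input only through distance queries, and that on every set of dimension at most 2 it approximates the pairwise size within $\alpha$ with probability at least $2/3$. Then on some such set of $n$ points its expected number of queries is at least $(n-k)h/12$.*

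PROOF. Label the first $k$ points with the $k$ binary strings of length $h$, and the others with independent random strings. Two points with different labels are at distance $2^{-j}$, where $j$ is the length of the longest common prefix. Points number $i$ and $i'$ with the same label are at distance $2^{-h}|i-i'|/(\alpha n)$. An $\alpha$-approximation must then be the partition by labels.

Consider points that are more than $\rho$ apart in a ball of radius $t\rho$. They have at most $2t$ different labels, and at most $2t+1$ of them share a label. So the dimension is at most 2.

Answer a query by revealing the two labels from left to right until they differ. At each position where a fresh bit is revealed, the process stops with probability $1/2$. A query therefore reveals at most 4 fresh bits in expectation. If a bit is still hidden at the end, the answer is correct with probability at most $1/2$. Thus all $(n-k)h$ random bits are revealed with probability at least $1/3$, and the bound follows. □

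## 4. Approximating the Optimal Size

From now on $\mathbf S$ has dimension at most $\delta$. The algorithm does not need to know $\delta$. It uses the following substitute for a median, which is constructed in section 6.

**Lemma 3** *For every nonempty $G\subseteq\mathbf S$, a point $m(G)\in G$ with the following property can be found deterministically in time $O(|G|)$. If $r>0$ and all but at most $2^{-60\delta}|G|$ points of $G$ lie in $B(x,r)$, then $|x\,m(G)|\le2^{20\delta}r$.*

The first phase grows a set $\mathbf Z$ of centers. For each point $p$ it keeps a nearest center $owner(p)$ and the distance $key(p)$ to it. Each pass through the loop is a *round*. One group *beats* another if it has more points, with ties broken by a fixed total order on the groups of the round.

**First Phase**

$\mathbf Z\leftarrow$ any one point of $\mathbf S$; compute all keys;

**while** $|\mathbf Z|\le k$ **do**

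1. Let $R$ be the largest key. Call $p$ *hot* if $key(p)>R/32$.
2. Divide the hot points of each center into *groups*: repeatedly choose one that is ungrouped as a seed, and group it with the ungrouped ones within distance $R/8$ of it. Compute $m(G)$ for each group $G$.
3. Call $G$ a *leader* if it beats every other group whose median is within $2R$ of $m(G)$. Add to $\mathbf Z$ the median of each leader $G$ with $key(m(G))>R/16$.
4. Go through all the groups, adding $m(G)$ to $\mathbf Z$ if its distance from the current $\mathbf Z$ exceeds $R/4$.
5. If a hot point is strictly closer to a new center than to its owner, *move* it to a nearest new center and update its key.

**endloop**.

Let $R_t$ be the value of $R$ in round $t$, and let $T$ be the last round. The seeds chosen for a center are more than $R/8$ apart, so each center has at most $32^\delta$ groups in a round. Each group has diameter at most $R/4$.

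**Lemma 4** *(a) After round $t$, the centers are more than $R_t/16$ apart, and all keys are correct and at most $R_t/2$.*

*(b) A point that is hot in round $t$ stays hot until it moves. If it has not moved between the start of round $t$ and the start of round $t'$, then $t'\le t+4$.*

*(c) $R_T/16<D\le2R_T$, and at the end $|\mathbf Z|\le64^\delta k$.*

*(d) $k\log k\le nH+7\delta k$.*

PROOF. (a) The medians of two leaders are more than $2R$ apart. So every new center is more than $R/16$ from all other centers, and the separation follows by induction. A point with key at most $R/32$ is therefore closer to its owner than to any new center, and need not be updated. After step 4 every median is within $R/4$ of $\mathbf Z$, so every hot point is within $R/2$ of $\mathbf Z$. In particular each round adds a center, and the phase terminates.

(b) The key of the point is unchanged until it moves, while $R$ decreases. Moreover $R_t/32<key(p)\le R_{t'}\le2^{t-t'}R_t$.

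(c) Before round $T$, at most $k$ balls of radius $R_T$ cover $\mathbf S$. After it, more than $k$ centers are pairwise more than $R_T/16$ apart. These facts bound $D$, and the packing property bounds $|\mathbf Z|$.

(d) Choose $k$ of the final centers. They are more than $D/32$ apart, so each point is within $D$ of at most $128^\delta$ of them. Hence the sum of $|B(z,D)|$ over these centers is at most $128^\delta n$. By concavity, their terms contribute at least $k\log(k/128^\delta)$ to $nH$. The other terms are nonnegative. □

The next lemma is the reason for step 3. A set that is small in extent and dominates its surroundings receives a center of its own before other centers can work their way toward it.

**Lemma 5** *Fix a point $p$ and a radius $r>0$. Consider a sequence of consecutive rounds, in each of which*
$$R\ge2^{27\delta}r\qquad\text{and}\qquad|B(p,r)|\ge(1-2^{-73\delta})\,|B(p,4R)|.$$
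*Then $p$ is hot in at most four of these rounds.*

PROOF. Put $r^*=2^{20\delta}r$, so that $r\le r^*\le R/128$ in all these rounds. Say that $p$ is *settled* once $key(p)\le r^*$. A settled point is not hot again during the sequence.

Consider a round that begins with $key(p)>R/24$. We claim that some leader $G^*$ has its median within $r^*$ of $p$, and that the medians of all other leaders are more than $R$ from $p$.

Every point of $B(p,r)$ is hot, since $1/24-1/128>1/32$. The owners of these points lie within $2R$ of $p$, so there are at most $128^\delta$ of them. Thus $B(p,r)$ is covered by at most $2^{12\delta}$ groups that meet it, and the medians of these groups are within $3R$ of $p$. Among all groups with median within $3R$ of $p$, let $G^*$ be the one that beats the others. Then
$$|G^*|\ge2^{-12\delta}|B(p,r)|\ge2^{-13\delta}|B(p,4R)|.$$
Since $G^*\subseteq B(p,4R)$, the number of its points outside $B(p,r)$ is at most $2^{-73\delta}|B(p,4R)|\le2^{-60\delta}|G^*|$. Lemma 3 gives $|p\,m(G^*)|\le r^*$. Any median within $2R$ of $m(G^*)$ is within $3R$ of $p$, so $G^*$ is a leader. The median of any other leader is more than $2R$ from $m(G^*)$, and hence more than $R$ from $p$. This proves the claim.

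Now take a round in which $p$ is hot, and let $u=key(p)/R$ at its start. There are three cases.

* If $u>1/8$, then $key(m(G^*))>R/16$. Step 3 adds this median, and $p$ is settled.
* If $1/24<u\le1/8$, then either $m(G^*)$ is added and $p$ is settled, or $p$ does not move. Indeed, a center added in step 4 is more than $R/4$ from $owner(p)$, and hence more than $R/8$ from $p$. If $p$ does not move, $u$ at least doubles.
* If $1/32<u\le1/24$, then every new center is more than $R/16-R/24=R/48$ from $p$. So $u>1/24$ in the next round.

Start from the first round in which $p$ is hot. Unless $p$ is settled earlier, $u$ exceeds $1/24$, $1/12$ and $1/6$ in the next three rounds, and the last of these settles it. □

**Lemma 6** *Let $W$ be the number of pairs $(p,t)$ such that $p$ is hot in round $t$. Then $W\le2^{O(\delta)}n(1+H)$.*

PROOF. Fix $p$, and put $\epsilon=2^{-73\delta}$ and $\nu_t=|B(p,4R_t)|$. The sequence $\nu_t$ is nonincreasing, and $\nu_T\ge|B(p,D)|$ by Lemma 4(c). For each $j\ge0$, the rounds with
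$$(1-\epsilon)^{j+1}n<\nu_t\le(1-\epsilon)^jn$$
form an interval. At most $1+\epsilon^{-1}\ln(n/|B(p,D)|)$ of these intervals are nonempty.

Let $t'$ be the last round of an interval, and put $r=4R_{t'}$. Since $R$ at least halves in each round, the rounds $t\le t'-27\delta-2$ of the interval satisfy both conditions of Lemma 5. So $p$ is hot at most $27\delta+6$ times in each interval. Summing over $p$ proves the lemma. □

In section 5 we deduce that the first phase takes time $2^{O(\delta)}n(1+H)$. The implementation maintains a *neighbor graph* which, at the start of round $t$, joins every two centers within distance $4R_t$.

The second phase is the truncated farthest point computation of [FG88]. We undo round $T$ and put $R=R_T$. This leaves a set $\mathbf Z'$ of at most $k$ centers, with every point within $R$ of its owner. The points owned by a center form its *cell*.

**Second Phase**

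$\mathbf Y\leftarrow\emptyset$; $val(p)\leftarrow R$ for all $p\in\mathbf S$;

**repeat** $k$ **times**

1. Add to $\mathbf Y$ a point $y$ of largest value.
2. Set $val(p)\leftarrow\min\{val(p),|py|\}$ for all $p$ in cells whose center is within $4R$ of $owner(y)$.

**endloop**;

$r\leftarrow\max_p val(p)$; **if** $r=R$ **then return** $\mathbf Z'$ **else return** $\mathbf Y$.

**Lemma 7** *Every point is within distance $D$ of the set returned. The second phase takes time $2^{O(\delta)}(n+k\log k)$.*

PROOF. If $|py|<R$, then the owners of $p$ and $y$ are within $3R$ of each other. So $val(p)$ is always the smaller of $R$ and the distance from $p$ to $\mathbf Y$. Values never increase. Hence $\mathbf Y$, together with a point of final value $r$, consists of $k+1$ points that are at least $r$ apart, and so $r\le D$. If $r=R$, then $\mathbf Z'$ covers $\mathbf S$ with radius $r$. Otherwise no final value is truncated, and $\mathbf Y$ does.

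In the latter case $D\le2r$, so in both cases $r>R/32$ by Lemma 4(c). A cell is scanned only for points $y$ within $5R$ of its center, and thus at most $640^\delta$ times. The cells to be scanned are read from the neighbor graph, after its edges longer than $4R$ have been discarded. A priority queue holds the largest value of each cell, and is updated $2^{O(\delta)}k$ times. The clusters are given by the owners in the first case, and by the points $y$ that attain the values in the second. □

Lemmas 4(d) and 7, with the time bound for the first phase (Theorem 4 below), give our main result.

**Theorem 3** *For $n$ points of dimension at most $\delta$ and any $1\le k<n$, the algorithm deterministically finds a $k$-clustering within a factor of 2 of the optimum for the pairwise, central and restricted centers problems. It runs in time $2^{O(\delta)}n(1+H)$, where $H\le\log k$. In particular, for any $L_q$ metric in $d$ dimensions the time is $2^{O(d)}n(1+H)$.*

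The only tests made on the input compare one distance with a constant multiple of another. So Theorem 1 applies to this algorithm, and shows it to be optimal on every point set when $\delta$ is fixed and $k\le n/\log n$.

## 5. Implementation of the First Phase

We first show that a round is cheap once its hot points are known.

**Lemma 8** *Steps 2–5, with the maintenance of the neighbor graph, take total time $2^{O(\delta)}(n+W)$.*

PROOF. In each round, every center that owns a hot point discards its edges longer than $4R$. At most $256^\delta$ neighbors remain, counting the center itself.

Steps 3–5 compare a hot point $p$, possibly a median, with the medians within $2R$ of it; the distance from $p$ to the old centers is already stored in $key(p)$. Each such median belongs to a group of a neighbor of $owner(p)$. So these steps cost $2^{O(\delta)}$ per hot point. By Lemma 3 and the bound on the number of seeds, so does step 2.

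Since $4R_{t+1}\le2R_t$, it suffices to join each new center $y$ to the centers within $2R_t$ of it. Let $z$ be the owner of $y$ at the start of the round. Each center to be joined is a neighbor of $z$ or the median of a group of such a neighbor. Thus each center creates $2^{O(\delta)}$ edges in $2^{O(\delta)}$ time, and each edge is discarded at most once. □

It remains to carry out step 1 without scanning the other points. At the end of the round in which a center is created, the points that have moved to it are stored in its *bundle*. The bundle of the first center is $\mathbf S$. Points are never added to a bundle later, because they move only to new centers.

A point is removed from its bundle when it becomes hot, and waits on a list of hot points until it moves. A priority queue holds the largest key of each bundle. The queue and the list give $R$, and the queue identifies the bundles that contain a key above $R/32$.

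The points removed from one bundle in one round form a *piece*. The points left in a bundle at the end form one more piece. The next lemma is a form of the known bounds for multiple selection and deferred sorting ([DM81], [KMR88]).

**Lemma 9** *A bundle of $b$ points whose pieces have cardinalities $g_1,g_2,\dots$ can be maintained in total time $O\big(b+\sum_i g_i\log(b/g_i)\big)$.*

PROOF. Rank the points by key, breaking ties in a fixed way. Keep a stack of unsorted blocks of consecutive ranks, with the highest ranks on top, and store the smallest and largest key of each block. Initially there is one block.

To remove the keys above a threshold, proceed while the top block contains such a key. If all its keys are above the threshold, remove it. Otherwise split it into halves by linear-time selection [BFPRT73].

Apart from $O(b)$, the time is proportional to the total size of the blocks that are split. Such a block meets at least two pieces, and if it is the result of $j$ halvings, it has at most $2b/2^j$ points. A piece is an interval of ranks, so for each $j$ it meets at most two such blocks. A piece of $g$ points therefore contributes at most
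$$\sum_{j\ge0}\min\{g,4b/2^j\}=O\big(g+g\log(b/g)\big).\qquad\square$$

**Lemma 10** *All bundles together are maintained in time $O(nH+\delta n+\delta W)$.*

PROOF. The bundles other than the first have at most $W$ points in total. Suppose that $p$ passes through bundles of sizes $b_1=n,b_2,\dots,b_h$, and belongs in them to pieces of sizes $g_1,\dots,g_h$. Its share of the sums in Lemma 9 is
$$\sum_{j\le h}\log\frac{b_j}{g_j}=\log\frac n{g_h}+\sum_{j<h}\log\frac{b_{j+1}}{g_j}.\tag{1}$$

Consider a bundle of $b$ points created in round $t$ for a center $y$. The previous owners of its points are within $2R_t$ of $y$. By Lemma 4(b), the points left their previous bundles in rounds $t-4,\dots,t$. So they come from at most $P=5\cdot128^\delta$ pieces. If $g(p)$ is the size of the piece from which $p$ comes, then $\sum1/g(p)\le P$ over the bundle. By concavity, $\sum\log(b/g(p))\le b\log P$. Hence the last sum in (1), added over all points, is $O(\delta W)$.

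Now let $w(p)$ be the size $g_h$ of the last piece of $p$. This piece belongs to the bundle of the final owner of $p$. By Lemma 4(b), it either was removed in one of the rounds $T-4,\dots,T$ or is the piece left at the end. The final owners of the points of a ball $B(x,D)$ lie within $3R_T$ of $x$. These points therefore have at most $6\cdot192^\delta$ different last pieces, and each piece contributes at most 1 to $\sum_{p\in B(x,D)}1/w(p)$. Lemma 1 gives
$$\sum_p\log\frac n{w(p)}=nH+\sum_p\log\frac{|B(p,D)|}{w(p)}\le nH+O(\delta n).\qquad\square$$

**Theorem 4** *On a set of dimension at most $\delta$, the first phase runs in time $2^{O(\delta)}n(1+H)$.*

PROOF. Scanning the list of hot points costs $O(W)$. In view of Lemmas 6, 8 and 10, only the priority queue remains. It is used a constant number of times for each round, each center and each removed piece. There are at most $k$ rounds and $64^\delta k$ centers, and at most $5k$ pieces are removed in the last five rounds.

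Suppose that a piece is removed from the bundle of $z$ in a round $t\le T-5$. By Lemma 4(b), any one of its points moves in some round $t'\in[t,t+4]$ to a new center $y$, and $|yz|\le2R_{t'}$. Charge the piece to $y$. Given $y$, there are at most 5 choices for $t$ and $128^\delta$ for $z$. So $2^{O(\delta)}k$ pieces are removed in all.

The queue therefore costs $2^{O(\delta)}(k+k\log k)$, which is within the stated bound by Lemma 4(d). □

## 6. Finding a Median

In a general metric space, a deterministic algorithm cannot approximate the smallest ball containing a given fraction of the points within a constant factor in linear time [Na18]. The proof of Lemma 3 must therefore use the dimension. We halve the set repeatedly, as in deterministic constructions of $\epsilon$-approximations [CM96], pairing close points within blocks of slowly growing size. Let $s_i=2\lceil2^{i/3}\rceil$.

**Median Procedure**

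$G_0\leftarrow G$; $i\leftarrow0$;

**while** $|G_i|\ge s_i$ **do**

1. Divide $G_i$ into blocks of size $s_i$, except for one block whose size lies in $[s_i,2s_i)$.
2. In each block, repeatedly pair the two closest unpaired points, until at most one is left.
3. Let $G_{i+1}$ consist of one point from each pair; $i\leftarrow i+1$.

**endloop**;

**return** a point of $G_i$ that minimizes the radius of a ball about it containing more than half of $G_i$.

PROOF OF LEMMA 3. Let $g=|G|$. Since $s_i$ is even, $|G_i|=\lfloor g/2^i\rfloor\ge1$. By sorting the distances within each block, iteration $i$ can be done in time $O(|G_i|s_i\log s_i)$, and these times sum to $O(g)$. If $I$ is the final value of $i$, the last step takes time $O(|G_I|^2)=O(s_Ig/2^I)=O(g)$.

Now let $B(x,r)$ be as in the lemma. Put $i_0=12\delta+42$ and $\tau_i=2^{-i/(6\delta)}$. Define $r_i=r$ for $i\le i_0$, and $r_{i+1}=(1+\tau_i)r_i$ for $i\ge i_0$. Since $\sum_i\tau_i\le12\delta$, we have $r_i\le e^{12\delta}r$ for all $i$.

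Let $o_i$ be the number of points of $G_i$ outside $B(x,r_i)$, and let $f_i=2^io_i/g$. For $i\le i_0$ we have $o_i\le o_0$, so $f_i\le2^{i_0-60\delta}<1/8$.

Let $i\ge i_0$. A point counted by $o_{i+1}$ comes from a pair of one of two kinds:

* both points of the pair lie outside $B(x,r_i)$;
* one point lies inside $B(x,r_i)$, and the pair is longer than $\tau_ir_i$.

There are at most $o_i/2$ pairs of the first kind. Take two pairs of the second kind in the same block. When the earlier pair was formed, both inside points were still unpaired, so they are more than $\tau_ir_i$ apart. By the packing property, a block has at most $(4/\tau_i)^\delta=4^\delta2^{i/6}$ pairs of the second kind. There are at most $g/(2^is_i)$ blocks, and so
$$f_{i+1}\le f_i+4^\delta2^{-i/6}.$$
These increments sum to less than $10\cdot4^\delta2^{-i_0/6}=10/128$. Hence $f_I<1/4$.

Since $|G_I|\ge g/2^{I+1}$, more than half of $G_I$ lies in $B(x,r_I)$. A ball of radius $2r_I$ about any of these points contains all of them. So the point returned also has more than half of $G_I$ within distance $2r_I$. The two majorities share a point, which gives
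$$|x\,m(G)|\le3r_I\le3e^{12\delta}r\le2^{20\delta}r.\qquad\square$$

## 7. Extensions

Agarwal and Procopiuc [AP02] use a factor 2 clustering to reduce the input to a set whose size does not depend on $n$. This yields an approximation scheme whose running time has the additive term $O(n\log k)$. Our first phase improves that term as well.

**Theorem 5** *Let $\mathbf S$ have dimension at most $\delta$, and let $0<\epsilon\le1$. In time $2^{O(\delta)}n(1+H)+O((64/\epsilon)^\delta n)$ one can find a subset $\mathbf S'$ of at most $(64/\epsilon)^\delta k$ points with the following property. Any $k$-clustering of $\mathbf S'$ within a factor $\alpha$ of its optimal pairwise or central size extends, in linear time, to a $k$-clustering of $\mathbf S$ within a factor $\alpha+2\epsilon$ of the corresponding optimum.*

PROOF. Divide each cell of $\mathbf Z'$ into groups as in step 2, with $\epsilon R_T/16$ in place of $R/8$, and let $\mathbf S'$ be the set of seeds. Each cell has at most $(64/\epsilon)^\delta$ seeds, which gives the bounds on size and time. By Lemma 4(c), every point is within $\epsilon D$ of its seed.

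The optimum for $\mathbf S'$ is at most that for $\mathbf S$. Placing each point in the cluster of its seed increases either size by at most $2\epsilon D$, and both optima for $\mathbf S$ are at least $D$. □

## 8. Conclusion

In bounded dimension, a factor 2 clustering can be found deterministically in time $O(n(1+H))$, using only comparisons of distances. For $k\le n/\log n$, no binary decision tree algorithm is asymptotically faster on any randomly ordered point set, even if it is allowed a larger constant approximation factor. For larger $k$ our lower bound loses an additive $k\log n$, and we do not know whether the algorithm is optimal on every set. The best polynomial-time factor for the Euclidean metric, left unsettled in [FG88], is not determined here.
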